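# Exact minimax deconvolution of diffusion errors on the planar motion group, with an extension to unimodular Lie groups

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Designing one part of a planar manipulator when the other part is given leads to density deconvolution on the motion group $\mathbb{SE}(2)$. Kim, Liu, Luo and Wang bounded the mean integrated squared error for this problem under two conditions on truncated Fourier matrices. We weaken these conditions, remove the factor 9 from the bound, and prove matching lower bounds for diffusion errors. For every known diffusion on $\mathbb{SE}(2)$ with constant drift and constant non-zero diffusion matrix, degenerate or not, the minimax risk over a Sobolev ball of order $s>0$ and radius $Q$ is asymptotic to $Q^2(2\tau/\ln n)^s$, with $\tau$ explicit. One linear estimator attains this risk for all $s$ and $Q$. Under an algebraic condition on the drift, we also find the exact constant on every connected non-compact unimodular Lie group, for diffusions and their stable subordinates.

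KEYWORDS: Degenerate diffusion; Euclidean motion group; Exact constant; Functional calculus; Inverse problem; Minimax risk.

## 1. Introduction

The frames that a manipulator arm can reach are described by a probability density on the motion group. When two segments are joined, their densities are convolved. If the lower segment has a known distribution $k$ and frames are sampled from the whole arm, then the density $f$ of the upper segment has to be recovered from $n$ observations of $h=k*f$.[1,2] For a segment with many modules, $k$ is modelled by a diffusion.[3] This diffusion is usually degenerate, since a module cannot move in every direction, and it has a drift, since the arm advances along its length.

Theorem 6.1 of Kim, Liu, Luo and Wang[1] gives the bound
$$
\mathbb E\|f^n-f\|^2\le 9Q^2(\gamma\ln n)^{-2s/\rho}(1+o(1)) \tag{1.1}
$$
over a Sobolev class of order $s>3/2$ and radius $Q$. The parameters $\rho$ and $\gamma$ control the inverse of a truncated Fourier matrix of $k$. A second hypothesis requires the truncation to be nearly exact. For degenerate diffusions this hypothesis is asserted in ref. [1] without proof, and no lower bound is given for any $k$. Further work on rates of convergence on $\mathbb{SE}(2)$ and $\mathbb{SE}(3)$ is found in refs. [4, 5].

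On the line, the optimality of logarithmic rates for such errors is due to Fan.[6] Exact constants were found in one dimension by Efromovich[7] and by Butucea and Tsybakov,[8] and on the sphere by Kim, Koo and Park.[9] Rates on compact Lie groups are given in ref. [10]. On the hyperbolic plane, Huckemann, Kim, Koo and Munk[11] obtain the analogue of (1.1) without the factor 9, and a lower bound with an unspecified constant. Their errors are bi-invariant, so that convolution becomes multiplication by a scalar. For a degenerate diffusion with drift it is instead multiplication by an infinite matrix, which in general is not normal and does not commute with the Laplacian. To our knowledge the exact risk has not been determined in this situation.

We determine it for every constant-coefficient diffusion on $\mathbb{SE}(2)$ with non-zero diffusion matrix $\Sigma$. If the orientation diffuses, the minimax risk at time $t$ is asymptotic to
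$$
Q^2\left(\frac{2t\,\sigma_{\max}}{\ln n}\right)^{s},
$$
where $\sigma_{\max}$ is the largest eigenvalue of $\Sigma$. The drift then has no effect. If the orientation turns deterministically, the drift can lower the constant, and we give its value. The displayed formula holds on every connected non-compact unimodular Lie group when the drift is admissible in the sense of Section 3.1. We also prove (1.1), for a new estimator, with 1 in place of 9, for all $s>0$ and under a weaker hypothesis. Removing the factor 9 is not in itself difficult, because the bias terms in ref. [1] are orthogonal. The main work lies in verifying the hypothesis with the best value of $\gamma$ and in the lower bound.

Several of our tools are borrowed. The estimator is a variant of the regularized least squares method that Chirikjian[2] used on the motion group. Damping a backward evolution by the exponential of a power of its generator comes from quasi-reversibility[12] and from the work of deLaubenfels.[13] The weighted estimates follow an idea of Davies.[14] That two hypotheses can give an exact constant when the bias dominates is known from ref. [8].

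The paper is arranged as follows. Section 2 fixes the notation. Section 3 introduces the diffusions and states a stability theorem for them. The estimator is constructed in Section 4, and the risk bounds are stated in Section 5. The proofs are in the appendices.

## 2. Notation

Let $G$ be a connected unimodular Lie group of dimension $d$, with unit $e$ and Haar measure $\mathrm dx$. We write $\|\cdot\|$ for the norm of $L^2(G)$. Fix an inner product on the Lie algebra $\mathfrak g$ and an orthonormal basis $\mathfrak X_1,\dots,\mathfrak X_d$. Left and right translations are
$$
\pi(z)v(x)=v(z^{-1}x),\qquad \tilde\pi(z)v(x)=v(xz).
$$
For $\xi\in\mathfrak g$, let $D_\xi$ and $\tilde\xi$ be the derivatives at $u=0$ of $\pi(\exp u\xi)$ and $\tilde\pi(\exp u\xi)$. Put $D_i=D_{\mathfrak X_i}$. For a word $I=(i_1,\dots,i_l)$ of length $|I|=l$, put $D_I=D_{i_1}\cdots D_{i_l}$, and define $\tilde{\mathfrak X}_I$ similarly.

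### 2.1. Sobolev classes

The operator $H=-\sum_iD_i^2$ is the Laplacian of a right invariant Riemannian metric, and is essentially self-adjoint on $C_c^\infty(G)$. Define
$$
\|v\|_s=\|(1+H)^{s/2}v\|,\qquad P_T=\mathbf 1_{[0,T^2]}(H),\qquad P_T^\perp=1-P_T .
$$
For $s,Q>0$, let $\Theta_s(G,Q)$ be the set of probability densities $f$ with $\|f\|_s<Q$.

The smooth vectors of $\pi$ in $L^2(G)$ are the vectors in the domain of every power of $H$, and they satisfy[15,16]
$$
\|D_Iv\|\le C_I\|v\|_{|I|}. \tag{2.1}
$$
The distance $|x|$ from $e$ to $x$ satisfies $|xy|\le|x|+|y|$ and $|x^{-1}|=|x|$. Volumes of balls grow at most exponentially, and so does $\|\mathrm{Ad}(x)\|_{\rm op}$ as a function of $|x|$.

### 2.2. Fourier analysis on $\mathbb{SE}(2)$

Write elements of $\mathbb{SE}(2)$ as $(R_\phi,\mathbf a)$, where $R_\phi$ is a rotation and $\mathbf a\in\mathbb R^2$, and take $\mathrm dx=(2\pi)^{-2}\mathrm d\phi\,\mathrm d\mathbf a$. The vector $\mathfrak X_1$ generates rotations, and $\mathfrak X_2,\mathfrak X_3$ generate the coordinate translations. Let $U(x,p)$ be the irreducible representations used in ref. [1], and let $\hat v(p)=\int v(x)U(x^{-1},p)\,\mathrm dx$. Then
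$$
\|v\|^2=\int_0^\infty\sum_{\ell,m\in\mathbb Z}|\hat v_{\ell m}(p)|^2\,p\,\mathrm dp,\qquad \widehat{k*v}=\hat v\,\hat k,
$$
and $H$ multiplies $\hat v_{\ell m}(p)$ by $m^2+p^2$.

The Sobolev class of ref. [1] uses the weight $(1+\ell^2+m^2+p^2)^s$. We denote its set of densities by $\Theta_s^\circ(Q)$, so that $\Theta^\circ_s(Q)\subset\Theta_s(\mathbb{SE}(2),Q)$. If $v$ depends only on $\mathbf a$, then only the row $\ell=0$ of $\hat v$ is non-zero, and the two Sobolev norms agree.

## 3. Diffusions and Distributions

Let $\Sigma=(\sigma_{il})$ be a non-zero positive semi-definite $d\times d$ matrix with largest eigenvalue $\sigma_{\max}$, and let $\mu=\sum\mu_i\mathfrak X_i$. Let $k_t$ be the fundamental solution of
$$
\frac{\partial\omega}{\partial t}=\Big(\sum_{i,l}\sigma_{il}\tilde{\mathfrak X}_i\tilde{\mathfrak X}_l+\tilde\mu\Big)\omega . \tag{3.1}
$$
That is, $k_t$ is the law of the diffusion $Z_t$, started at $e$, whose generator is the formal adjoint of the operator in (3.1). It need not have a density.

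For $t>0$ and $0<\rho\le2$, let $\nu$ be the probability measure on $[0,\infty)$ with Laplace transform $\exp(-t\lambda^{\rho/2})$, and put
$$
k_{t,\rho}=\int_0^\infty k_u\,\nu(\mathrm du). \tag{3.2}
$$
Thus $k_{t,2}=k_t$, while $\rho<2$ gives the stable subordinates of the diffusion.

### 3.1. Admissible drifts

We call $\mu$ *admissible* if
$$
\mu\in\operatorname{ran}\Sigma+\mathfrak n \tag{3.3}
$$
for some abelian ideal $\mathfrak n$ of $\mathfrak g$ that carries an $\mathrm{Ad}(G)$-invariant inner product.

One may always take $\mathfrak n=\{0\}$. Hence the zero drift is admissible, and every drift is admissible when $\Sigma$ has full rank. On a Euclidean motion group of any dimension one may take $\mathfrak n$ to be the translations. It then suffices that the rotational part of $\mu$ lie in the range of the rotational block of $\Sigma$. On $\mathbb{SE}(2)$ this holds whenever $\sigma_{11}>0$ or $\mu_1=0$.

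### 3.2. Stability

For a probability measure $k$ on $G$, let
$$
Kv=k*v=\int\pi(z)v\,k(\mathrm dz).
$$
Given $\rho,\gamma>0$, we say that $k$ satisfies *condition* $\mathrm S(\rho,\gamma)$ if, for each $0<\gamma'<\gamma$, there are numbers $\varepsilon_T\to0$ such that
$$
\|P_Tv\|\le\exp\Big\{\frac{T^\rho}{2\gamma'}\Big\}\|Kv\|+\varepsilon_T\|v\| \tag{3.4}
$$
for all $v\in L^2(G)$ and all large $T$. No rate is required of $\varepsilon_T$. The following result is proved in Appendix B.

**Theorem 3.1.** *Suppose $\Sigma\ne0$, $\mu$ is admissible, $t>0$ and $0<\rho\le2$. Then $k_{t,\rho}$ satisfies $\mathrm S(\rho,\gamma)$ with*
$$
\gamma=\frac1{2t\,\sigma_{\max}^{\rho/2}}. \tag{3.5}
$$

## 4. Deconvolution

We observe independent copies $Y_1,\dots,Y_n$ of $Y=ZX$. Here $Z$ and $X$ are independent, $Z$ has a known law $k$, and $X$ has an unknown density $f\in L^2(G)$. The density of $Y$ is $h=Kf$.

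### 4.1. Statistical estimation

For $T\ge1$ and $\delta>0$, let $\varepsilon(T,\delta)$ be the least $\varepsilon\ge0$ such that
$$
\|P_Tv\|^2\le\varepsilon^2\big(\delta^{-2}\|Kv\|^2+\|v\|^2\big),\qquad v\in L^2(G). \tag{4.1}
$$
This number is determined by $k$. When it is less than 1, the operator
$$
M=K^*K+\delta^2P_T^\perp
$$
has a bounded inverse, as shown in Appendix C.1.

By (2.1) and the local Sobolev inequality, there is a real function $\psi_T\in\operatorname{ran}P_T$ with $(P_Tv)(e)=\langle v,\psi_T\rangle$ and $\|\psi_T\|\le CT^d$. Define
$$
f^n(x)=\frac1n\sum_{i=1}^n w(Y_ix^{-1}),\qquad w=KM^{-1}\psi_T. \tag{4.2}
$$
On $\mathbb{SE}(2)$ this reads
$$
\hat f^n=\hat h^n\,\hat k^*\big(\hat k\hat k^*+\delta^2(1-\Pi)\big)^{-1}\Pi,
$$
where $\hat h^n(p)=n^{-1}\sum_iU(Y_i^{-1},p)$ and $\Pi(p)$ projects onto the indices with $m^2+p^2\le T^2$. In contrast to ref. [1], the truncation is made after the inversion.

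**Proposition 4.1.** *For any error law $k$, if $\varepsilon=\varepsilon(T,\delta)<1$, then*
$$
\mathbb E\|f^n-f\|^2\le\frac1{1-\varepsilon^2}\left(\|P_T^\perp f\|^2+\frac{\varepsilon^2\|\psi_T\|^2}{n\delta^2}\right).
$$

When $k$ satisfies $\mathrm S(\rho,\gamma)$, we take $\delta_n^2=n^{-1}\exp\sqrt{\ln n}$, and let $T_n$ be a positive integer minimizing
$$
\varepsilon(T,\delta_n)+\big|T(\gamma\ln n)^{-1/\rho}-1\big|. \tag{4.3}
$$
We put $f^n=0$ if $\varepsilon(T_n,\delta_n)\ge1$, which happens for only finitely many $n$. These choices involve neither $s$ nor $Q$.

## 5. Theoretical Properties

For a class $\Theta$ of densities, let
$$
\mathcal R_n(\Theta)=\inf_{\check f}\sup_{f\in\Theta}\mathbb E\|\check f-f\|^2,
$$
where the infimum is over all estimators. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

On $\mathbb{SE}(2)$, let $\hat k_T(p)=(\hat k_{qm}(p))_{|q|,|m|\le T}$, and let $\mathcal E_T(p)$ be the matrix with entries
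$$
\delta_{q'm}-\sum_{|q|\le T}\hat k_{q'q}(p)\big(\hat k_T(p)^{-1}\big)_{qm},\qquad q'\in\mathbb Z,\ |m|\le T.
$$
The first hypothesis of (1.1) is
$$
\sup_{p\le T}\|\hat k_T(p)^{-1}\|_{\rm op}^2\le\exp\{T^\rho/\gamma\}. \tag{5.1}
$$
The second is that the Hilbert–Schmidt norm of $\mathcal E_T(p)$ is $o(T^{-s})$, uniformly in $p\le T$.

**Theorem 5.1.** *Suppose $k$ satisfies $\mathrm S(\rho,\gamma)$. Then the estimator (4.2)–(4.3) satisfies, for every $s,Q>0$,*
$$
\sup_{f\in\Theta_s(G,Q)}\mathbb E\|f^n-f\|^2\le Q^2(\gamma\ln n)^{-2s/\rho}(1+o(1)).
$$
*On $\mathbb{SE}(2)$, condition $\mathrm S(\rho,\gamma)$ follows from (5.1) and $\sup_{p\le T}\|\mathcal E_T(p)\|_{\rm op}\to0$. In particular, it follows from the hypotheses of Theorem 6.1 of ref. [1].*

Our main result shows that, for the distributions of Theorem 3.1, no estimator has a smaller constant.

**Theorem 5.2.** *Let $G$ be a connected non-compact unimodular Lie group. Suppose $k=k_{t,\rho}$, where $\Sigma\neq0$, $\mu$ is admissible, $t>0$ and $0<\rho\le2$. Then, for every $s,Q>0$,*
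$$
\mathcal R_n(\Theta_s(G,Q))\sim Q^2\,\sigma_{\max}^{\,s}\left(\frac{2t}{\ln n}\right)^{2s/\rho},
$$
*and the estimator (4.2)–(4.3), with $\gamma$ as in (3.5), attains this risk. On $\mathbb{SE}(2)$ the same holds for $\Theta_s^\circ(Q)$.*

On $\mathbb{SE}(2)$ with $\rho=2$, the restriction on the drift can be removed.

**Corollary 5.3.** *Let $k=k_t$ on $\mathbb{SE}(2)$, with $t>0$, any $\Sigma\ne0$ and any $\mu$. Define*
$$
\tau=\begin{cases}
t\,\sigma_{\max}, & \sigma_{11}>0\ \text{ or }\ \mu_1=0,\\[2mm]
\dfrac t2(\lambda_++\lambda_-)+\dfrac{|\sin\mu_1t|}{2|\mu_1|}(\lambda_+-\lambda_-), & \sigma_{11}=0\ \text{ and }\ \mu_1\ne0,
\end{cases}
$$
*where $\lambda_+\ge\lambda_-$ are the eigenvalues of $\Sigma_0=(\sigma_{il})_{i,l=2,3}$. Then, for every $s,Q>0$,*
$$
\mathcal R_n(\Theta_s^\circ(Q))\sim\mathcal R_n(\Theta_s(\mathbb{SE}(2),Q))\sim Q^2\left(\frac{2\tau}{\ln n}\right)^s .
$$
*The estimator (4.2)–(4.3), with $\rho=2$ and $\gamma=1/(2\tau)$, attains this risk.*

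The manipulator model of refs. [1, 3] has $\Sigma=\operatorname{diag}(\sigma_{11},0,\sigma_{33})$ with $\sigma_{11}>0$, so that $\tau=t\max\{\sigma_{11},\sigma_{33}\}$. The exact risk is one ninth of the bound stated in Corollary 6.3 of ref. [1]. The case $\sigma_{33}=0$, used in the deconvolution experiment there, is included. If $\sigma_{33}>0$ and $\mu_1\neq0$, the constant is discontinuous at $\sigma_{11}=0$. The asymptotics are for fixed kinematic parameters, and we claim no uniformity in them.

For the Gaussian distribution, $\Sigma$ is the identity and the risk is asymptotic to $Q^2(2t/\ln n)^s$. The bound $9Q^2(t/\ln n)^s$ stated in Corollary 6.2 of ref. [1] therefore cannot hold uniformly over the class when $2^s>9$.

For $0<\rho\le 2$, the constant 1 in Theorem 5.1 is best possible even under the hypotheses of ref. [1]. Take $k_{t,\rho}$ with $\mu=0$ and $\Sigma=\operatorname{diag}(\beta,1,1)$, where $0<\beta\le1$. Then $\hat k$ is diagonal with entries $\exp\{-t(\beta m^2+p^2)^{\rho/2}\}$. Hence $\mathcal E_T=0$, and (5.1) holds with $1/\gamma=2t(1+\beta)^{\rho/2}$. By Theorem 5.2, the minimax risk is asymptotic to $(1+\beta)^{-s}Q^2(\gamma\ln n)^{-2s/\rho}$, and $\beta$ may be arbitrarily small.

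Apart from Corollary 5.3, we do not treat drifts that fail to be admissible.

## Appendix A: Auxiliary results

Throughout the appendices, $C$ and $c$ denote positive constants that do not depend on $T$ or $n$. When convenient we use an orthonormal basis in which $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. This does not change $H$.

### A.1. Generators

Put
$$
L=-\sum_{i,l}\sigma_{il}D_iD_l,\qquad A=L+D_\mu .
$$
We use the following standard fact (see ref. [17]). In any strongly continuous representation $\pi$ of $G$ on a Hilbert space, the operators $\mathbb E\pi(Z_u)$ form a strongly continuous semigroup. The smooth vectors are a core for its generator, which equals $-A$ on them.

Indeed, $\|\pi(z)\|_{\rm op}\le C\mathrm e^{c|z|}$, and $\sup_{u\le1}|Z_u|$ has all exponential moments. Dynkin's formula therefore identifies the generator on smooth vectors. These are dense, and they are preserved by the semigroup because $D_\xi\pi(z)=\pi(z)D_{\mathrm{Ad}(z^{-1})\xi}$. Hence they form a core.

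We keep the letters $A$ and $L$ for the closures. Thus $\mathrm e^{-uA}$ is convolution by $k_u$. In $L^2(G)$ it is a contraction, and $L$ is self-adjoint and non-negative.

### A.2. Frequencies along $\mathfrak n$

Give $\mathfrak n$ its invariant inner product, with orthonormal basis $\zeta_i$. The skew-adjoint operators $D_{\zeta_i}$ generate a unitary representation of the vector group $\mathfrak n$. Put
$$
H_{\mathfrak n}=-\sum_i D_{\zeta_i}^2,\qquad E_r=\mathbf 1_{[0,r^2]}(H_{\mathfrak n}).
$$
For a radial integrable function $\varphi$ on $\mathfrak n$, the operator
$$
\int_{\mathfrak n}\varphi(\zeta)\,\pi(\exp\zeta)\,\mathrm d\zeta \tag{A1}
$$
commutes with $\tilde\pi(G)$. It also commutes with $\pi(G)$, since $\mathrm{Ad}(G)$ acts on $\mathfrak n$ by isometries. The operators $\exp(-uH_{\mathfrak n})$ are of this form. Hence $E_r$ commutes with all translations, and so with $K$, $L$ and $P_T$.

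There is a constant $c_0>0$ such that $\langle H_{\mathfrak n}v,v\rangle\le c_0^2\langle Hv,v\rangle$ on smooth vectors. As the spectral projections commute, this gives
$$
P_T=P_TE_{c_0T}. \tag{A2}
$$
If $\mathfrak n=\{0\}$, then $E_r$ is the identity and (A1) is a multiple of it.

### A.3. A holomorphic filter

Let $N\ge2$ be even, and let $\Gamma$ be the positively oriented boundary of
$$
\{|z|<1\}\cup\{|\arg z|<\pi/(3N)\}\cup\{|\arg(-z)|<\pi/(3N)\}.
$$
It consists of two arcs and four rays. On $\Gamma$,
$$
|z|\ge1,\qquad|\operatorname{Im}z|\ge|z|/N,\qquad|\exp(-z^N)|\le\exp(3/2-|z|^N/2). \tag{A3}
$$

**Lemma A.1.** *Suppose $-B$ generates a strongly continuous semigroup on a Hilbert space, and $\|(z-B)^{-1}\|_{\rm op}\le2N$ on $\Gamma$. For real $y$, put*
$$
\Psi_y(B)=\frac1{2\pi\mathrm i}\int_\Gamma\exp(-yz-z^N)(z-B)^{-1}\,\mathrm dz.
$$
*Then, with an absolute constant $C$:*

(i) *$\Psi_{y+u}(B)=\mathrm e^{-uB}\Psi_y(B)=\Psi_y(B)\mathrm e^{-uB}$ for $u\ge0$;*

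(ii) *$\|\Psi_y(B)\|_{\rm op}\le CN\mathrm e^{b|y|}$ if $b>1$ and $4|y|\le b^{N-1}$;*

(iii) *$\|\Psi_0(B)v-v\|\le CN\|B^lv\|$ if $1\le l\le N$ and $v\in\operatorname{dom}B^l$.*

*Proof.* By (A3), the integral converges in norm and may be differentiated in $y$. We have $B(z-B)^{-1}=z(z-B)^{-1}-1$, and $\int_\Gamma\exp(-yz-z^N)\,\mathrm dz=0$ by Cauchy's theorem. So $\Psi_y(B)$ maps into $\operatorname{dom}B$, and $\partial_y\Psi_y(B)=-B\Psi_y(B)$. Uniqueness for this Cauchy problem gives the first equality in (i). The second holds because the semigroup commutes with the resolvent.

Under the hypothesis of (ii), we have $|yz|\le b|y|+|z|^N/4$, as one sees by separating $|z|\le b$ from $|z|>b$. The integrand is then at most $CN\mathrm e^{b|y|}\mathrm e^{-|z|^2/4}$ in norm, which proves (ii).

For (iii), insert
$$
(z-B)^{-1}v=\sum_{i<l}z^{-i-1}B^iv+z^{-l}(z-B)^{-1}B^lv .
$$
Since $\exp(-z^N)=1+O(z^N)$ at the origin, the sum contributes exactly $v$. The last term is bounded using (A3). □

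## Appendix B: Proof to Section 3

**Lemma B.1.** *Fix $t,c_1>0$ and $b>1$. Let $L_0\ge0$ be self-adjoint, and let $-A_0$ generate a contraction semigroup. Suppose that*
$$
\|(A_0-L_0)v\|\le c_1\big(\|L_0^{1/2}v\|+\Lambda^{1/2}\|v\|\big) \tag{B1}
$$
*on a core of $L_0$ contained in $\operatorname{dom}A_0$. If $\Lambda$ exceeds a number depending only on $t,c_1,b$, then for all $v$,*
$$
\|\mathbf 1_{[0,\Lambda]}(L_0)v\|\le\mathrm e^{bt\Lambda}\|\mathrm e^{-tA_0}v\|+Cc_1\Lambda^{-1/2}(\ln\Lambda)^4\|v\|.
$$

*Proof.* Put $V=A_0-L_0$. Since $A_0$ is closed, its domain contains $\operatorname{dom}L_0$, and (B1) holds there. For large $y>0$ we have $\|V(y+L_0)^{-1}\|_{\rm op}<1$. The injective operator $y+A_0$ therefore maps $\operatorname{dom}L_0$ onto the whole space, so the two domains coincide.

Take $N=2\lceil(\ln\Lambda)^2\rceil$, $B=A_0/\Lambda$ and $B_0=L_0/\Lambda$. For $z\in\Gamma$ and $x\ge0$, (A3) gives $|z-x|\ge\max\{1,x\}/N$. Hence
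$$
\|(z-B_0)^{-1}\|_{\rm op}\le N,\qquad\|(B-B_0)(z-B_0)^{-1}\|_{\rm op}\le2c_1N\Lambda^{-1/2}.
$$
For large $\Lambda$, a Neumann series shows that $\|(z-B)^{-1}\|_{\rm op}\le2N$, and that the two resolvents differ by at most $4c_1N^2\Lambda^{-1/2}$ in norm. By the spectral theorem and Cauchy's formula, $\Psi_0(B_0)=\exp(-B_0^N)$. Consequently
$$
\|\mathbf 1_{[0,\Lambda]}(L_0)v\|\le\mathrm e\,\|\Psi_0(B_0)v\|\le\mathrm e\,\|\Psi_0(B)v\|+Cc_1N^2\Lambda^{-1/2}\|v\|.
$$

Lemma A.1(i) gives $\Psi_0(B)=\Psi_{-t\Lambda}(B)\,\mathrm e^{-tA_0}$. For large $\Lambda$, part (ii) applies with $\sqrt b$ in place of $b$, and
$$
\mathrm e\,\|\Psi_{-t\Lambda}(B)\|_{\rm op}\le CN\mathrm e^{\sqrt b\,t\Lambda}\le\mathrm e^{bt\Lambda}.
$$
This proves the lemma. □

**Lemma B.2.** *For every $b>1$, $\|\mathbf 1_{(b\sigma_{\max}T^2,\infty)}(L)P_T\|_{\rm op}\to0$ as $T\to\infty$.*

*Proof.* Diagonalize $\Sigma$, fix $l\ge1$, and let $v$ be a unit vector in $\operatorname{ran}P_T$. Reordering a product of $2l$ of the operators $D_i$ produces additional terms of length at most $2l-1$. By (2.1), uniformly in $v$,
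$$
\langle L^lv,v\rangle=\sum_{|I|=l}\sigma_{i_1}\cdots\sigma_{i_l}\|D_Iv\|^2+O(T^{2l-1}).
$$
The same identity for $H$ gives $\sum_{|I|=l}\|D_Iv\|^2\le T^{2l}+O(T^{2l-1})$. Therefore
$$
\langle L^lv,v\rangle\le(\sigma_{\max}T^2)^l(1+o(1)).
$$
By Markov's inequality for the spectral measure of $L$, the square of the norm in the lemma has upper limit at most $b^{-l}$. Now let $l\to\infty$. □

*Proof of Theorem 3.1.* Put $\alpha=\rho/2$, and work first in the invariant subspace $\operatorname{ran}E_{c_0T}$. By (3.3), its smooth vectors satisfy
$$
\|D_\mu v\|\le C\big(\|L^{1/2}v\|+T\|v\|\big). \tag{B2}
$$
Let $-A^\alpha$ be the generator of the subordinated contraction semigroup, so that $K=\exp(-tA^\alpha)$. We claim that the same vectors satisfy
$$
\|(A^\alpha-L^\alpha)v\|\le C\big(\|L^{\alpha/2}v\|+T^\alpha\|v\|\big). \tag{B3}
$$

For $\alpha=1$ this is (B2). For $\alpha<1$, Phillips' formula[18] states that $\operatorname{dom}A\subset\operatorname{dom}A^\alpha$ and that, on $\operatorname{dom}A$,
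$$
A^\alpha v=c_\alpha\int_0^\infty(v-\mathrm e^{-uA}v)\,u^{-1-\alpha}\,\mathrm du.
$$
The same formula holds for $L$. Duhamel's formula, (B2) and the bound $\|L^{1/2}\mathrm e^{-yL}v\|\le y^{-(1-\alpha)/2}\|L^{\alpha/2}v\|$ give
$$
\|(\mathrm e^{-uA}-\mathrm e^{-uL})v\|\le\int_0^u\|D_\mu\mathrm e^{-yL}v\|\,\mathrm dy\le C\big(u^{(1+\alpha)/2}\|L^{\alpha/2}v\|+uT\|v\|\big).
$$
Use this estimate for $u\le1/T$, and the bound $2\|v\|$ for $u>1/T$. Integration against $u^{-1-\alpha}\mathrm du$ proves (B3).

The smooth vectors are a core for $L$, hence for $L^\alpha$. Fix $b>1$, and apply Lemma B.1 with $L_0=L^\alpha$, $A_0=A^\alpha$ and $\Lambda=(b\sigma_{\max}T^2)^\alpha$. Together with Lemma B.2, it yields
$$
\begin{aligned}
\|P_Tv\|&\le\|\mathbf 1_{[0,b\sigma_{\max}T^2]}(L)v\|+o(1)\|v\|\\
&\le\exp\{b^{1+\alpha}t\,\sigma_{\max}^\alpha T^\rho\}\|Kv\|+o(1)\|v\|,
\end{aligned}
$$
uniformly in $v\in\operatorname{ran}E_{c_0T}$. For general $v$, apply this to $E_{c_0T}v$, using (A2) and $\|KE_{c_0T}v\|\le\|Kv\|$. Since $b>1$ is arbitrary, the theorem follows. □

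## Appendix C: Proofs to Sections 4 and 5

### C.1. The upper bound

*Proof of Proposition 4.1.* Write $P=P_T$ and $c_\varepsilon=\varepsilon^2/(1-\varepsilon^2)$. Substituting $\|v\|^2=\|Pv\|^2+\|P^\perp v\|^2$ in (4.1) gives
$$
\|Pv\|^2\le c_\varepsilon\delta^{-2}\langle Mv,v\rangle. \tag{C1}
$$
Also $\|P^\perp v\|^2\le\delta^{-2}\langle Mv,v\rangle$, so $M$ is invertible.

Put $J=PM^{-1}K^*$. If $v=M^{-1}K^*g$, then
$$
\langle Mv,v\rangle=\langle g,Kv\rangle\le\|g\|\langle Mv,v\rangle^{1/2}.
$$
By (C1), $\|J\|_{\rm op}^2\le c_\varepsilon\delta^{-2}$.

The operator $J$ commutes with right translations, and $w=J^*\psi_T$. Hence
$$
(Jh)(x)=\langle\tilde\pi(x)h,w\rangle=\int h(y)w(yx^{-1})\,\mathrm dy,
$$
that is, $\mathbb Ef^n=JKf$. By unimodularity, $x\mapsto w(yx^{-1})$ has norm $\|w\|$ for every $y$. Thus
$$
\mathbb E\|f^n-\mathbb Ef^n\|^2\le\frac{\|w\|^2}n\le\frac{c_\varepsilon\|\psi_T\|^2}{n\delta^2}.
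$$

For the bias, put $v=f-M^{-1}K^*Kf$. Then $Mv=\delta^2P^\perp f$, so
$$
\langle Mv,v\rangle\le\delta^2\|P^\perp f\|\,\|P^\perp v\|\le\delta\|P^\perp f\|\langle Mv,v\rangle^{1/2}.
$$
By (C1), $\|Pv\|^2\le c_\varepsilon\|P^\perp f\|^2$. Since $f-\mathbb Ef^n=P^\perp f+Pv$ is an orthogonal sum, the squared bias is at most $(1+c_\varepsilon)\|P^\perp f\|^2$. □

*Proof of Theorem 5.1.* Take $0<\gamma''<\gamma'<\gamma$ and $T=\lfloor(\gamma''\ln n)^{1/\rho}\rfloor$. By (3.4) and the Cauchy–Schwarz inequality,
$$
\varepsilon(T,\delta_n)^2\le\delta_n^2\,n^{\gamma''/\gamma'}+\varepsilon_T^2\to0 .
$$
As $\gamma''$ may be arbitrarily close to $\gamma$, the minimum of (4.3) tends to zero. So $\varepsilon(T_n,\delta_n)\to0$ and $T_n\sim(\gamma\ln n)^{1/\rho}$.

In Proposition 4.1 we have $\|P^\perp_{T_n}f\|^2\le Q^2T_n^{-2s}$. The other term is $O(T_n^{2d}\mathrm e^{-\sqrt{\ln n}})$, which is smaller than every power of $1/\ln n$. This proves the bound.

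On $\mathbb{SE}(2)$, the definition of $\mathcal E_T$ gives, for $|m|\le T$,
$$
\hat v_{\ell m}=\sum_{|q|\le T}(\hat v\hat k)_{\ell q}(\hat k_T^{-1})_{qm}+(\hat v\,\mathcal E_T)_{\ell m}.
$$
Take the Plancherel norm over $\ell\in\mathbb Z$, $|m|\le T$ and $p\le T$. This set contains all indices with $m^2+p^2\le T^2$. By (5.1) we obtain (3.4) with $\varepsilon_T=\sup_{p\le T}\|\mathcal E_T(p)\|_{\rm op}$. □

### C.2. The lower bound

The upper bound in Theorem 5.2 follows from Theorems 3.1 and 5.1. For the lower bound we perturb a widely spread density by an oscillating function. That function is first passed through the filter of Lemma A.1, so that convolution makes it exponentially small.

**Lemma C.1.** *Let $G$ be non-compact. There is a bounded, smooth, positive probability density $F$ such that, for some constants $C,c,q,C_I$, and all $x,z\in G$ and $\zeta\in\mathfrak n$,*
$$
\pi(z)F+\tilde\pi(z)F\le C\mathrm e^{c|z|}F,\qquad\pi(\exp\zeta)F\le C(1+|\zeta|)^qF, \tag{C2}
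$$
$$
|D_IF|\le C_IF,\qquad\|\mathrm{Ad}(x^{-1})\|_{\rm op}F(x)\le C. \tag{C3}
$$
*For each $s>0$ there are densities $f_0$, each bounded below by a positive multiple of $F$, with $\|f_0\|_s$ arbitrarily small.*

*Proof.* Choose $c$ so large that $\mathrm e^{-c|x|}$ is integrable and $\|\mathrm{Ad}(x^{-1})\|_{\rm op}\mathrm e^{-c|x|}$ is bounded. Let $F_0=\varphi_0*\mathrm e^{-c|\cdot|}$, where $\varphi_0$ is a smooth compactly supported density. Then $F_0$ lies between two positive multiples of $\mathrm e^{-c|x|}$, and the derivatives $D_I$ fall on $\varphi_0$. So $F_0$ satisfies (C3) and the first bound in (C2).

Put $q=\dim\mathfrak n+2$, and let $F$ be the density proportional to
$$
\int_{\mathfrak n}(1+|\zeta|)^{-q}\,\pi(\exp\zeta)F_0\,\mathrm d\zeta .
$$
This averaging preserves positivity and is of the form (A1). It therefore preserves the first bounds in (C2) and (C3). The second bound in (C2) follows from $1+|\zeta+\zeta'|\le(1+|\zeta|)(1+|\zeta'|)$.

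For the second bound in (C3), put $y=\exp(-\zeta)x$. Since $(\operatorname{ad}\zeta)^2=0$, we have $\mathrm{Ad}(x^{-1})=\mathrm{Ad}(y^{-1})(1-\operatorname{ad}\zeta)$. The bound follows because $(1+|\zeta|)^{1-q}$ is integrable.

By (C3), $\|F\|_s<\infty$. Take $f_0=l^{-1}\sum_{i=1}^l\tilde\pi(x_i)F$ with $x_1=e$. Matrix coefficients of $\tilde\pi$ vanish at infinity, and $\tilde\pi$ commutes with $H$. We can therefore choose the $x_i$ successively so that $\|f_0\|_s^2\le2\|F\|_s^2/l$. □

*Proof of Theorem 5.2.* Fix $0<\eta<1/3$ and a unit vector $\xi\in\mathbb R^d$ with $\sigma_*=\sum\sigma_{il}\xi_i\xi_l>0$. Take $f_0\ge cF$ from Lemma C.1 with $\|f_0\|_s\le\eta Q$. For a large parameter $T$, put
$$
\lambda=\sigma_*T^2,\qquad r=T^{3/2},\qquad N=2\lceil(\ln T)^2\rceil,\qquad B=\frac{A-\lambda}{\eta\lambda}.
$$
We write $O(T^{-\infty})$ for a quantity that is $O(T^{-l})$ for every $l$.

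*Step 1: a weighted space.* Fix an even integer $j\ge\max\{s,2\}$. Let $\mathcal W$ be the Hilbert space with norm $\|v\|_{\mathcal W}=\|F^{-j}v\|$. Since $F$ is a bounded density,
$$
\|v\|+\|v\|_{L^1}+\|F^{-1/2}v\|\le C\|v\|_{\mathcal W}. \tag{C4}
$$
By (C2), $\pi$ and $\tilde\pi$ are strongly continuous representations on $\mathcal W$, and $\pi(\exp\zeta)$ has norm at most $C(1+|\zeta|)^{qj}$. The subspace $\mathcal W_r=\mathcal W\cap\operatorname{ran}E_{2r}$ is closed and invariant under both representations.

Let $\varphi$ be a radial Schwartz function on $\mathfrak n$ whose Fourier transform is 1 on the unit ball and 0 outside the ball of radius 2. Let $S_r$ be the operator (A1) with kernel $r^{\dim\mathfrak n}\varphi(r\zeta)$. It maps $\mathcal W$ into $\mathcal W_r$, with norm bounded uniformly in $r\ge1$. Moreover, $S_{2r}$ is the identity on $\mathcal W_r$. Differentiating its kernel gives
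$$
\|D_\zeta v\|_{\mathcal W}\le Cr|\zeta|\,\|v\|_{\mathcal W},\qquad v\in\mathcal W_r,\ \zeta\in\mathfrak n. \tag{C5}
$$

*Step 2: the resolvent on $\mathcal W_r$.* For smooth vectors $v,v'$ of $\mathcal W$, differentiation of $\langle\pi(z)v,\pi(z)v'\rangle_{\mathcal W}$ at $z=e$ gives
$$
\langle D_iv,v'\rangle_{\mathcal W}+\langle v,D_iv'\rangle_{\mathcal W}=2j\langle(D_iF/F)v,v'\rangle_{\mathcal W}.
$$
The function $D_iF/F$ is bounded. In a basis diagonalizing $\Sigma$, put $\mathcal Q=\sum\sigma_i\|D_iv\|^2_{\mathcal W}$ for a smooth unit vector $v\in\mathcal W_r$. The last identity, (3.3) and (C5) imply
$$
|\langle Av,v\rangle_{\mathcal W}-\mathcal Q|\le C(\sqrt{\mathcal Q}+r)\le CT^{-1/2}(\mathcal Q+T^2).
$$
As the smooth vectors are a core, the numerical range of $A+T^2$ lies in a closed sector about the positive axis of half-angle $\vartheta=O(T^{-1/2})$. The numerical range of $B$ lies in a translate of this sector, whose real vertex $z_0$ does not depend on $T$.

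The complement of that sector is connected. It meets the resolvent set, because $-B$ generates a semigroup. It is therefore contained in the resolvent set, and the norm of the resolvent is at most the reciprocal of the distance to the sector (ref. [19], Chapter 1, Theorem 3.9). For $z\in\Gamma$ and large $T$, (A3) shows that this distance is at least
$$
|\operatorname{Im}z|\cos\vartheta-(|z|+|z_0|)\sin\vartheta\ge\frac1{2N}.
$$
Lemma A.1 thus applies to $B$ on $\mathcal W_r$.

The bounded operator $\Phi=\Psi_0(B)S_r$ on $\mathcal W$ commutes with right translations. We have $\mathrm e^{-uA}=\mathrm e^{-u\lambda}\mathrm e^{-u\eta\lambda B}$, and $4T\eta\lambda\le2^{N-1}$ for large $T$. Parts (i) and (ii) of the lemma, with $b=2$, give
$$
\|\mathrm e^{-uA}\Phi v\|_{\mathcal W}\le CN\mathrm e^{-(1-2\eta)\lambda u}\|v\|_{\mathcal W},\qquad0\le u\le T. \tag{C6}
$$

*Step 3: oscillating functions.* Choose $x_0\in G$ and a smooth real function $\theta$ with $D_i\theta(x_0)=\xi_i$. Put $\kappa=\min\{1/2,s/d\}$. In a fixed chart centred at $x_0$, let $U_T$ be the ball of radius $T^{-\kappa}$, and let $|U_T|$ be its Haar measure.

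Call a family $v_T=a_T\mathrm e^{\mathrm iT\theta}$ a *packet* if $a_T$ is smooth, is supported in $U_T$, and has derivatives of order $l$ bounded by $C_lT^{\kappa l}$ for every $l\ge0$. A packet has norm $O(|U_T|^{1/2})$ in $\mathcal W$ and in $L^2(G)$. If $v_T$ is a packet, then so are
$$
T^{-1}D_iv_T,\quad T^{-1}\tilde{\mathfrak X}_iv_T,\quad T^{\kappa-2}(A-\lambda)v_T,\quad T^{\kappa-2}(H-T^2)v_T. \tag{C7}
$$
The first two cases follow from the product rule. For the third, write
$$
\mathrm e^{-\mathrm iT\theta}(A-\lambda)v_T=T^2\Big(\sum_{i,l}\sigma_{il}D_i\theta\,D_l\theta-\sigma_*\Big)a_T+T\mathcal L_1a_T+\mathcal L_2a_T,
$$
where $\mathcal L_1,\mathcal L_2$ are fixed differential operators of orders at most one and two. The smooth function in parentheses is $O(T^{-\kappa})$ on $U_T$, and $1+\kappa\le2-\kappa$. The fourth case is the same, since $\xi$ is a unit vector.

We claim that every packet satisfies
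$$
\|\Phi v_T-v_T\|_{\mathcal W}=O(T^{-\infty}). \tag{C8}
$$
The function $\varphi$ has integral 1, and all its higher moments vanish. Taylor's formula for $\pi(\exp\zeta)v_T$, with (C7) and the polynomial bound of Step 1, therefore gives $\|S_rv_T-v_T\|_{\mathcal W}\le C_l(T/r)^l$ for every $l$. Lemma A.1(iii) and (C7) give, for fixed $l$ and large $T$,
$$
\|\Phi v_T-S_rv_T\|_{\mathcal W}\le CN\|S_rB^lv_T\|_{\mathcal W}\le C_lNT^{-\kappa l}.
$$
This proves (C8).

Put $\Delta_T=\Phi v_T-v_T$. Since $\Phi$ commutes with right translations, $\Delta_T$ is smooth and $\tilde{\mathfrak X}_I\Delta_T=(\Phi-1)\tilde{\mathfrak X}_Iv_T$. By (C7) and (C8), each such derivative is $O(T^{-\infty})$ in $\mathcal W$.

Apply the local Sobolev inequality to $y\mapsto\Delta_T(xy)$ near $e$. With (C2), it gives
$$
|\Delta_T(x)|\le CF(x)^j\sum_{|I|\le d}\|\tilde{\mathfrak X}_I\Delta_T\|_{\mathcal W}.
$$
Next, $\exp(\mathfrak X)x=x\exp(\mathrm{Ad}(x^{-1})\mathfrak X)$ for $\mathfrak X\in\mathfrak g$, so (C3) gives
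$$
|D_I\Delta_T|\le CF^{-|I|}\sum_{|I'|=|I|}|\tilde{\mathfrak X}_{I'}\Delta_T|.
$$
For $|I|\le j$, the right side is $O(T^{-\infty})$ in $L^2(G)$. Since $j\ge s$ is even, we conclude that
$$
\sup_x\frac{|\Delta_T(x)|}{F(x)}+\|\Delta_T\|_s=O(T^{-\infty}). \tag{C9}
$$

*Step 4: two densities.* Take $a_T=a(T^\kappa\,\cdot\,)$ in the chart, where $a$ is a fixed non-zero smooth function supported in the unit ball. Multiplying $a_T$ by $\mathrm i$ if necessary, we may assume that $\|\operatorname{Re}v_T\|\ge c|U_T|^{1/2}$.

By (C7), the unit vector $v^0_T=\operatorname{Re}v_T/\|\operatorname{Re}v_T\|$ satisfies $\|(H/T^2-1)^lv^0_T\|=O(T^{-\kappa l})$ for every $l$. Its spectral measure for $H/T^2$ thus converges, with all moments, to the point mass at 1. Hence $\|v_T^0\|_s\sim T^s$.

Define
$$
g_1=\operatorname{Re}\Phi v_T,\qquad c_T=\frac{(1-2\eta)QT^{-s}}{\|\operatorname{Re}v_T\|},\qquad g=c_T\Big(g_1-F\int g_1\Big).
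$$
Then $\int g=0$, and $c_T=O(T^{-s+\kappa d/2})\to0$. Convolution by $k_u$ is a real operator that preserves integrals and contracts $L^1$. By (C4) and (C6),
$$
\Big|\int g_1\Big|+\sup_{u\ge T}\|\mathrm e^{-uA}g_1\|_{L^1}\le2\|\mathrm e^{-TA}g_1\|_{L^1}\le C\mathrm e^{-cT^3}. \tag{C10}
$$
The functions $v_T$ are uniformly bounded and supported in a fixed compact set. Together with (C9) and (C10), this gives
$$
\sup|g|/F\to0,\qquad\|g\|_s\to(1-2\eta)Q,\qquad\|g\|\sim(1-2\eta)QT^{-s}. \tag{C11}
$$
For large $T$, therefore, $|g|\le f_0$, and $f_\pm=f_0\pm g$ belong to $\Theta_s(G,Q)$.

*Step 5: the two samples cannot be distinguished.* Put $h_0=Kf_0$. By (C2), $\pi(z)F\ge C^{-1}\mathrm e^{-c|z|}F$, so $h_0\ge cF$. Also $|Kg|\le h_0$.

Write $Kg=h_1+h_2$, where $h_1=c_T\int_{[0,T]}\mathrm e^{-uA}g_1\,\nu(\mathrm du)$. By (C6), the Laplace transform of $\nu$, and (C10),
$$
\|h_1\|_{\mathcal W}\le CN\exp\{-t((1-2\eta)\lambda)^{\rho/2}\},\qquad\|h_2\|_{L^1}\le C\mathrm e^{-cT^3}.
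$$
The number $\chi^2=\int(Kg)^2/h_0$ is at most 1, and
$$
\chi^2\le\int\frac{|Kg|\,|h_1|}{h_0}+\|h_2\|_{L^1}\le\frac{\chi^2}2+\frac12\int\frac{h_1^2}{h_0}+\|h_2\|_{L^1}.
$$
By (C4), $\chi^2\le C\|h_1\|_{\mathcal W}^2+2\|h_2\|_{L^1}$.

Now choose $T$ by
$$
2t\big((1-3\eta)\sigma_*T^2\big)^{\rho/2}=\ln n. \tag{C12}
$$
Then $n\|h_1\|^2_{\mathcal W}\to0$. Since $\rho\le2$, also $n\|h_2\|_{L^1}\to0$. Hence $n\chi^2\to0$.

Let $\mathbb P_\pm$ and $\mathbb P_0$ be the laws of the sample under $f_\pm$ and $f_0$. The chi-square divergence of $\mathbb P_\pm$ from $\mathbb P_0$ is $(1+\chi^2)^n-1\to0$. Therefore $\int\min(\mathrm d\mathbb P_+,\mathrm d\mathbb P_-)\to1$.

Every estimator satisfies $\|\check f-f_+\|^2+\|\check f-f_-\|^2\ge2\|g\|^2$. Integrating against $\min(\mathrm d\mathbb P_+,\mathrm d\mathbb P_-)$, and using (C11) and (C12), we obtain
$$
\mathcal R_n(\Theta_s(G,Q))\ge(1-o(1))(1-2\eta)^2(1-3\eta)^s\,Q^2\sigma_*^{\,s}\left(\frac{2t}{\ln n}\right)^{2s/\rho}.
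$$
Let $\eta\to0$ and $\sigma_*\to\sigma_{\max}$ to obtain the required lower bound.

*Step 6: the class $\Theta_s^\circ(Q)$.* By Section 2.2, it suffices to arrange that $f_\pm$ depend only on $\mathbf a$. The only non-zero abelian ideal of $\mathfrak{se}(2)$ is the ideal of translations, and we take it as $\mathfrak n$.

Let $F$ be the density proportional to $(1+|\mathbf a|^2)^{-2}$. It satisfies (C2) and (C3). Indeed, each $D_IF$ is a linear combination of Euclidean derivatives of $F$, a translation changes $F$ by a factor polynomial in its length, and $\|\mathrm{Ad}(x^{-1})\|_{\rm op}\le C(1+|\mathbf a|)$. For $0<b<1$, the density $f_0(\mathbf a)=b^2F(b\mathbf a)$ satisfies $f_0\ge b^2F$ and $\|f_0\|_s\le b\|F\|_s$.

Take $\theta=b_1a_1+b_2a_2$, where $\mathbf a=(a_1,a_2)$. Then
$$
(D_1\theta,D_2\theta,D_3\theta)=(b_1a_2-b_2a_1,\,-b_1,\,-b_2).
$$
This vector does not depend on $\phi$. For suitable $b_1,b_2$ and $\mathbf a=\mathbf a_0$, it equals any prescribed unit vector $\xi$ with $(\xi_2,\xi_3)\ne(0,0)$. Such vectors are dense in the sphere, so $\sigma_*$ can still approach $\sigma_{\max}$.

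Replace $U_T$ by $\{(R_\phi,\mathbf a):|\mathbf a-\mathbf a_0|<T^{-\kappa}\}$, and use the amplitude $a(T^\kappa(\mathbf a-\mathbf a_0))$ in Step 4. Since $D_i\theta=\xi_i+O(T^{-\kappa})$ on this set and $|U_T|\ge cT^{-3\kappa}$, Steps 3–5 are unchanged. The operator $\Phi$ commutes with right translation by rotations. Hence $g$, and with it $f_\pm$, depends only on $\mathbf a$. □

### C.3. Deterministic orientation

*Proof of Corollary 5.3.* If $\sigma_{11}>0$ or $\mu_1=0$, the drift is admissible and Theorem 5.2 applies.

Otherwise $\Sigma=\operatorname{diag}(0,\Sigma_0)$ and $Z_t=(R_{-\mu_1t},\mathbf b_t)$, where
$$
\mathrm d\mathbf b_u=R_{-\mu_1u}\big(-(\mu_2,\mu_3)'\,\mathrm du+(2\Sigma_0)^{1/2}\mathrm d\mathbf w_u\big)
$$
and $\mathbf w$ is planar Brownian motion. Thus $\mathbf b_t$ is Gaussian with covariance $2W$, where
$$
W=\int_0^tR_{-\mu_1u}\Sigma_0R_{\mu_1u}\,\mathrm du .
$$
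Conjugation by $R_\phi$ turns the traceless part of $\Sigma_0$ through the angle $2\phi$, and $|\int_0^t\mathrm e^{2\mathrm i\mu_1u}\mathrm du|=|\sin\mu_1t|/|\mu_1|$. The largest eigenvalue of $W$ is therefore $\tau$.

Put $z=(R_{-\mu_1t},\mathbb E\mathbf b_t)$. Then $z^{-1}Z_t$ has the law at time 1 of the diffusion with zero drift and matrix $\operatorname{diag}(0,R_{\mu_1t}WR_{-\mu_1t})$. Replacing each $Y_i$ by $z^{-1}Y_i$ changes neither the minimax risk nor the norms $\|Kv\|$. Theorems 3.1, 5.1 and 5.2 now give the result. □
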